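# How Much Can Be Gained by Observing More? Tight Bounds for Improving Imitation in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Members of an infinite population face a bandit with $n$ actions and bounded payoffs. Before choosing again, each observes $k$ others, drawn independently at random. A memoryless rule is improving if it never lowers expected payoffs. For $k=1$, Schlag showed that proportional imitation outperforms every improving rule. For every $k$ and $n$ we determine, up to universal constants, the largest factor by which an improving rule can exceed the one-round gain of proportional imitation. Its order is $k$ for two actions, $k^{3/2}/\sqrt{\log k}$ for three and $k^{3/2}/\sqrt{\log\log k}$ for four. Each further action adds one logarithm until $k^{3/2}$ is reached. Superlinear factors require an average payoff near the bottom of the payoff range. We also show that sequential proportional observation is always within a factor of order $k$ of every improving rule, and that this order is best possible when $n\ge k$.

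*JEL Classification:* C72, C79, D83.

*Keywords:* social learning, imitation, multi-armed bandit, improving rule, sample size, replicator dynamic.

## 1 Introduction

People who learn by copying others can usually watch more than one of them. We ask how much the additional observations can achieve.

Our starting point is Schlag [6], where an individual sees the action and payoff of one other person. Among the *improving* rules, those that lower expected payoffs in no bandit and no population state, one is *dominant*: it gains at least as much as any other in every situation. This is the proportional imitation rule, and it generates the replicator dynamic. With two observations it can be outperformed, and no dominant rule exists (Schlag [7]). With $k$ observations, the sequential proportional observation rule (Hofbauer and Schlag [4]) gains up to $k$ times as much.

One might expect $k$ to be the limit. We show that, in order of magnitude, this is true only for two actions. Let $S(k,n)$ be the supremum of the ratio between the one-round gain of an improving rule and that of proportional imitation. The supremum is over rules with $k$ observations, bandits with $n$ actions and bounded payoffs, and states of an infinite population with random sampling. We find that

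- $S(k,2)$ is of order $k$;
- $S(k,3)$ is of order $k^{3/2}/\sqrt{\log k}$, and each further action iterates the logarithm once more;
- $S(k,n)$ never exceeds a constant times $k^{3/2}$.

The upper bound covers all improving rules. The matching example uses payoff differences among common actions to justify a large bet on a rare one. Its superlinear gain occurs at a very low average payoff, and we show that this is unavoidable. As a consequence we can say how close to dominant a rule can be when there are many actions.

Sections 2 and 3 set up the model, and Section 4 derives two restrictions on improving rules. Section 5 constructs the example. Section 6 states the main theorem, and Section 7 treats the selection of a rule. Section 8 discusses the assumptions and related work. The remaining proofs are in the appendices.

## 2 Payoffs and Sampling

The set of actions is $A=\{1,\dots,n\}$, with $n\ge2$. Action $i$ yields a payoff with finitely supported distribution $P_i$ and mean $\pi_i$. Payoffs are independent and lie in a known interval, normalized to $[0,1]$. A share $p_i$ of an infinite population uses action $i$.

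A bandit and a state together form an *environment*. It induces the probability measure $\nu(i,x)=p_iP_i(x)$ on $\Omega=A\times[0,1]$. Write
$$\bar\pi=\sum_i p_i\pi_i,\qquad V=\sum_i p_i(\pi_i-\bar\pi)^2 .$$

Each individual samples $k\ge1$ others independently at random. She and her sample form a *group* of size $M=k+1$, so her information consists of $M$ independent draws from $\nu$.

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. These constants never depend on $k$, $n$, the rule or the environment.

## 3 Behavioral Rules

A *behavioral rule* is a function $F:\Omega^M\to\Delta(A)$. It selects action $i$ with probability
$$\varphi_i(\nu)=\int F_i\,d\nu^{\otimes M}.\tag{1}$$
Its *expected improvement* is
$$EIP_F=\sum_i\bigl(\varphi_i(\nu)-p_i\bigr)\pi_i .$$
This is also the change in the average payoff when everybody follows $F$. The rule is *improving* if $EIP_F\ge0$ in every environment.

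Under the *proportional imitation rule* $F^p$, an individual with payoff $x$ looks at one sampled individual, with payoff $y$, and copies her with probability $\max\{y-x,0\}$. The net probability of switching from $i$ to $j$ is $\pi_j-\pi_i$, and hence $EIP_{F^p}=V$.

Under the *sequential proportional observation rule* $F^s$, she goes through her sample in order. At each individual she stops and copies with probability equal to that individual's payoff. If she never stops, she keeps her action. Thus $\varphi_i=p_i\pi_i\sum_{l<k}(1-\bar\pi)^l+p_i(1-\bar\pi)^k$, which gives
$$EIP_{F^s}=V\sum_{l=0}^{k-1}(1-\bar\pi)^l\asymp V\min\{k,1/\bar\pi\}.\tag{2}$$

The quantity we study is
$$S(k,n)=\sup\frac{EIP_F}{V},$$
taken over improving rules and environments with $V>0$. Letting $\bar\pi\to0$ in (2) shows that $S(k,n)\ge k$. The answer will involve the nonincreasing sequence
$$\ell_0=M,\qquad \ell_{j+1}=1+\ln\ell_j,$$
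whose terms are all at least one.

## 4 A First Lemma

Formula (1) extends $\varphi_i$ to a homogeneous polynomial of degree $M$ in finitely supported signed measures $\mu$ on $\Omega$. We may average $F$ over the orderings of its arguments without changing $\varphi$. Having done so, put
$$\Phi_i(\mu;\xi)=\int F_i\,d(\mu^{\otimes k}\otimes\xi).$$
The derivative of $\varphi_i$ at $\mu$ in the direction $\xi$ is $M\Phi_i(\mu;\xi)$. Both $\varphi_i$ and $\Phi_i$ are nondecreasing on positive measures. With $\delta$ denoting a point mass, let
$$u_i=\delta_{(i,1)}-\delta_{(i,0)},\qquad w_i=\delta_{(i,1)}+\delta_{(i,0)} .$$

Write $\mu_i=\sum_x\mu(i,x)$. Call $\mu$ *balanced at* $t$ if $\sum_x(x-t)\mu(i,x)=0$ for all $i$.

**Lemma 1** *Let $F$ be improving.*

*i) $F$ selects only actions used in the group. In particular, $\varphi_i(\nu)\le Mp_i$.*

*ii) If a signed measure $\mu$ is balanced at some $t\in[0,1]$, then $\varphi_i(\mu)=\mu_i\bigl(\sum_j\mu_j\bigr)^k$.*

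**Proof.** i) We follow Lemma 1 of [6]. Suppose that some observation of a group leads to an unseen action with positive probability. Give all seen actions a common distribution whose support contains $1$ and the observed payoffs. Let all other actions pay zero, and let exactly the seen actions have positive shares. Then $EIP_F<0$.

ii) Fix $t\in(0,1)$ and a finite set $X\subset[0,1]$ containing $0$ and $1$. First let $\mu$ be a probability measure, balanced at $t$, with support $A\times X$. Adding a small multiple of $u_i$ changes $\pi_i$ to $t+s$, where $s$ can have either sign. The expected improvement is then $s(\varphi_i-\mu_i)\ge0$. Letting $s\to0$ from both sides gives $\varphi_i(\mu)=\mu_i$.

By homogeneity, the identity holds for all strictly positive measures on $A\times X$ balanced at $t$. These form a nonempty open subset of the linear space of signed measures on $A\times X$ balanced at $t$. Both sides are polynomials, so they agree on that space. For $t\in\{0,1\}$, apply this to $\mu+(t'-t)\sum_i\mu_iu_i$ and let $t'\to t$. ■

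## 5 A Rule with Superlinear Gains

An action seen once in the group is copied with probability $1/M$ under random imitation. We want to raise this probability to a constant while keeping $V$ small.

The idea is as follows. A payoff gap $y$ between two common actions allows a rule to multiply the probability by a factor exponential in $My$. Reaching probability $b$ in this way costs a variance of about $by/M$. A single step therefore needs $y\approx(\log M)/M$ and costs $(\log M)/M^2$. It is cheaper to stop at $b\approx1/\log^2M$ and let a second action, with a gap of only about $(\log\log M)/M$, finish the job. Each spare action permits one more such step.

Throughout this section $n\ge3$, and $M$ exceeds a sufficiently large universal constant.

### 5.1 The Construction

Let $r$ be the largest integer in $\{1,\dots,n-2\}$ with $\ell_{r-1}\ge6$. Since $1+\ln x\le x/2$ for $x\ge6$, we have $\ell_{j+1}\le\ell_j/2$ for $j<r$. Consequently
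$$r\le\log_2M,\qquad \sum_{1\le j<r}\frac1{\ell_j}\le\frac13,\qquad \ell_r\le6\ell_{n-2}.\tag{3}$$
Put $q_j=1/(8\ell_j^3)$ for $1\le j<r$ and $q_r=1/(8\ell_r)$. For $1\le j\le r$ put
$$m_j=\lceil q_jM\rceil,\qquad L_j=8\ell_j,\qquad y_j=\frac{60L_j}{M},\qquad h_j(z)=\min\{1,e^{L_j-z}\}.$$
Finally, let $m_0=\lceil M/2\rceil$ and $y_0=0$. Then $q_{j+1}\ge8q_j$ and $q_1\ge1/(8\ell_1^3)$. For large $M$ we have $y_j\le1$ and $m_j\le1.1\,q_jM$, so that
$$\sum_{j=1}^r q_j\le\frac17,\qquad \sum_{j=1}^r m_j\le\frac M6,\qquad 60\le\sum_{j=1}^r m_jy_j\le90.\tag{4}$$

Suppose the group uses exactly $r+2$ actions. Name them $0,r,r-1,\dots,1,*$ in decreasing order of frequency, breaking ties at random. The group *qualifies* if action $j$ has at least $m_j$ users for each $j=0,\dots,r$. In that case draw a uniformly random set $I_j$ of $m_j$ users of each such action. Up to this point no payoff has been consulted.

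Let $x_a$ be the payoff of member $a$. For $a\in I_j$, let $z_a=1$ if $x_a\ne y_j$ and $z_a=0$ otherwise. Count these deviations by
$$Z=\sum_{b\in I_0}z_b,\qquad D=\sum_{j=1}^r\sum_{a\in I_j}z_a .$$
With $\varepsilon=1/3000$, define the *bet*
$$B=\varepsilon\sum_{j=1}^r\frac1{m_0}\sum_{a\in I_j}\sum_{b\in I_0}(x_a-x_b)\,e^{-(D-z_a)}\,h_j(Z-z_b).\tag{5}$$
The weight on $x_a-x_b$ has two properties that we use repeatedly. It depends on neither $x_a$ nor $x_b$, and it lies between $e^{-D}h_j(Z)$ and $e^{2-D}h_j(Z)$.

The rule $F^*$ follows each of two procedures with probability one half.

- *Pair procedure.* Draw an ordered pair of distinct group members at random. Adopt the action that the first would choose under $F^p$ on observing the second.
- *Betting procedure.* Start from the probabilities of copying a uniformly random group member. If the group qualifies, add $B$ to the probability of action $*$, add $B$ to that of action $1$, and subtract $2B$ from that of action $0$.

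In a qualifying group, action $0$ starts with probability at least $1/2$, and actions $1$ and $*$ with at least $1/M$ each. The next lemma therefore shows that $F^*$ is well defined.

**Lemma 2** *For all payoff realizations, $-M^{-4}\le B\le1/4$.*

**Proof.** By (4), $B\le\varepsilon e^{2-D}(90+D)\le90e^2\varepsilon\le1/4$.

If $D>m_1/2$, then $B\ge-Me^{-m_1/2}\ge-M^{-4}$. Otherwise $\sum_{a\in I_j}x_a\ge m_jy_j/2$ for each $j\ge1$, while $\sum_{b\in I_0}x_b\le Z$. Since $2e^2<15$,
$$B\ge15\varepsilon e^{-D}\sum_{j=1}^r\frac{m_j}{M}\,h_j(Z)(2L_j-Z).$$
The expression $h_j(Z)(2L_j-Z)$ is at least $L_j$ when $Z\le L_j$, and nonnegative when $Z\le2L_j$. When $s=Z-2L_j>0$, it equals $-se^{-s/2}e^{-Z/2}\ge-e^{-Z/2}$. Hence
$$B\ge15\varepsilon e^{-D}\Bigl[\sum_{j:\,Z\le L_j}q_jL_j-\tfrac16e^{-Z/2}\Bigr].$$

If $Z\le L_r$, the bracket is positive because $q_rL_r=1$. If $L_{j+1}<Z\le L_j$ with $1\le j<r$, it is positive because
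$$e^{-Z/2}\le e^{-4\ell_{j+1}}\le\ell_j^{-4}\le q_jL_j .$$
If $Z>L_1$, then $e^{-Z/2}\le M^{-4}$. ■

### 5.2 Its Performance

**Proposition 1** *For $n\ge3$ and large $M$, the rule $F^*$ is improving. In some environment with deterministic payoffs,*
$$\frac{EIP_{F^*}}{V}\gtrsim\frac{M^{3/2}}{\sqrt{\ell_{n-2}}}.$$

**Proof.** Condition on the actions of the group members, on their naming and on the sets $I_j$. Define the *group gain* as the expected mean payoff of the selected action minus the average mean payoff in the group. Its expectation is $EIP_{F^*}$. We show that it is always nonnegative.

If member $a$ uses action $i_a$, the pair procedure has group gain
$$\frac1{M(M-1)}\sum_{a<b}(\pi_{i_a}-\pi_{i_b})^2 .$$
This settles groups that do not qualify. In a qualifying group, let $\Delta=\max_j|\pi_j-\pi_0|$, taken over the actions present. The pair procedure gains at least $\Delta^2/M^2$. It therefore suffices to show that the gain of the betting procedure satisfies
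$$E[B]\,(\pi_1+\pi_*-2\pi_0)\ge-2\Delta^2/M^3.\tag{6}$$

By independence, the two properties of the weights, and $h_j\le h_1$,
$$E[B]=\sum_{j=1}^rH_j(\pi_j-\pi_0),\qquad 0\le H_j\le m_j\,E[e^{-D}]\,E[h_1(Z)].\tag{7}$$

*Case 1: $\pi_1\le y_1/2$.* Each member of $I_1$ deviates with probability at least $1/2$. So $E[e^{-D}]\le0.7^{m_1}\le M^{-4}$. Now (7) gives $|E[B]|\le\Delta/M^3$, and (6) follows.

*Case 2: $\pi_0\ge y_1/4$.* Each member of $I_0$ deviates with probability at least $\pi_0$. So
$$E[h_1(Z)]\le e^{L_1}E[e^{-Z}]\le e^{L_1-m_0\pi_0/2}\le e^{-L_1}\le M^{-4},$$
and (6) follows as before.

*Case 3: $\pi_1>y_1/2$ and $\pi_0<y_1/4$.* Here $0\le\pi_1+\pi_*-2\pi_0\le2\Delta$, so the transfer to action $1$ covers any loss on action $*$. Also $\Delta\ge y_1/4\ge1/M$. Lemma 2 then gives $E[B]\ge-\Delta/M^3$, and (6) follows.

Thus $F^*$ is improving.

Now let action $j$ pay $y_j$ for sure, for $0\le j\le r$, and let action $*$ pay $g=\sqrt{\ell_r/M}$. Take $p_j=2q_j$ for $1\le j\le r$ and $p_*=1/M$. Give the remaining share, which is at least $0.7$, to action $0$. By (3),
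$$V\le\sum_{j=1}^r2q_jy_j^2+\frac{g^2}{M}\lesssim\frac1{M^2}\Bigl(\sum_{1\le j<r}\frac1{\ell_j}+\ell_r\Bigr)\lesssim\frac{\ell_r}{M^2}.$$

Action $*$ appears exactly once in the group with probability $(1-1/M)^{M-1}\ge1/e$. By Chebyshev's inequality, the counts of actions $0,\dots,r$ all lie within ten percent of their means, except with probability at most $400(r+1)\ell_1^3/M$. So for large $M$, with probability at least $1/3$, the group qualifies and the actions receive their intended names.

On this event $Z=D=0$, hence $B\ge60\varepsilon$ and the group gain is at least $30\varepsilon g$. All other group gains are nonnegative. Therefore $EIP_{F^*}\ge10\varepsilon g$ and $EIP_{F^*}/V\gtrsim M^{3/2}/\sqrt{\ell_r}$. The last inequality in (3) completes the proof. ■

## 6 The Value of $k$ Observations

Our main result is that no improving rule beats this construction by more than a constant factor.

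**Theorem 1** *For all $k\ge1$ and $n\ge2$,*
$$S(k,n)\asymp\frac{k^{3/2}}{\sqrt{\ell_{n-2}}}.$$

**Proof.** The lower bound is Proposition 1 when $n\ge3$ and $k$ is large. In all other cases it follows from $S(k,n)\ge k$. The upper bound is proved in Appendix A. ■

Under the replicator dynamic generated by $F^p$, the average payoff rises by $V$ in one round. Theorem 1 gives the largest multiple of $V$ attainable by any improving rule. The order $k^{3/2}$ is reached as soon as $\ell_{n-2}$ is bounded, which takes very few actions.

The environment in Proposition 1 has a very low average payoff. This feature is necessary.

**Theorem 2** *For every improving rule and every environment with $\bar\pi>0$,*
$$EIP_F\lesssim kV/\bar\pi .$$

**Proof.** See Appendix B. ■

## 7 Selecting a Nearly Dominant Rule

For $\theta\ge1$, call an improving rule $F$ *$\theta$-dominant* if $EIP_G\le\theta\,EIP_F$ in every environment, for every improving rule $G$ with the same sample size. Dominance is the case $\theta=1$. The least $\theta$ for which $F^p$ is $\theta$-dominant is $S(k,n)$.

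**Theorem 3**

*i) For all $k$ and $n$, the rule $F^s$ is $\theta$-dominant for some $\theta\lesssim k$.*

*ii) Every $\theta$-dominant rule has $\theta\gtrsim\min\{k,n\}$.*

**Proof.** If $V=0$, all improving rules gain zero by Lemma 1. Otherwise, part i) follows by comparing (2) with Theorem 2 when $\bar\pi\ge1/k$, and with Theorem 1 when $\bar\pi<1/k$. Part ii) is proved in Appendix C. ■

For $n\ge k$, then, every improving rule is outperformed somewhere by a factor of order $k$. Up to a constant, sequential proportional observation is as close to dominant as a rule can be. Proportional imitation misses this benchmark by a further factor of order $\sqrt k$.

## 8 Discussion

The closest earlier results are the dominance of proportional imitation for $k=1$ [6], the failure of dominance for $k=2$ [7], and the analysis of $F^s$ [4], which yields $S(k,n)\ge k$. We know of no earlier superlinear example, and of no earlier determination of the growth of $S(k,n)$. Theorem 3 can be read as a quantitative version of the non-existence result in [7].

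Several of our ingredients are familiar. Börgers, Morales and Sarin [1] show that an absolutely expedient learning rule has no expected drift when all means are equal. The first step of Lemma 1 ii) is the same argument, as is the classical fact that an unbiased test with continuous power is similar on the boundary of the hypothesis (Lehmann and Romano [5]). Our upper bound depends on extending this identity to signed measures. Viewing expectations as polynomials in the distribution, and symmetrizing as in (5), go back to Halmos [2] and Hoeffding [3].

Our bounds concern one round in an infinite population. They do not compare times to convergence. We have not optimized the constants, and our estimates place $F^*$ ahead of the factor $k$ only for extremely large samples.

The rule $F^*$ does not rely on the labels of the actions, since it assigns their roles by popularity. Its gain is nonnegative group by group. It is therefore also improving in any finite population in which all members of a given group are equally likely to sample the rest of that group. This is the natural extension of the symmetric sampling in [6].

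Theorem 3 leaves open the best order of $\theta$ when $n$ is much smaller than $k$.

## A The Upper Bound in Theorem 1

Fix an improving rule $F$, an environment and a level $t\in[0,1]$. Write $\varphi_i=\varphi_i(\nu)$ and
$$g_i=\pi_i-t,\qquad W=\sum_ip_ig_i^2,\qquad d=\sum_ip_i|g_i|,\qquad\sigma=M\sqrt W .$$
Then $EIP_F=\sum_ig_i(\varphi_i-p_i)$ and $Md\le\sigma$. For a threshold $T\in[0,M-1]$ put
$$O=\{j:M|g_j|>T\},\qquad \Lambda=\exp\bigl(6(T+1)+4Md\bigr).$$
We call the actions in $O$ *outliers*. The next lemma limits the influence of one action's mean on the probability of choosing another.

**Lemma 3** *There are numbers $0\le K_{ij}\le K'_{ij}$ such that*

*(a) $|\varphi_i-p_i|\le M\sum_j|g_j|K_{ij}$;*

*(b) $\sum_iK'_{ij}\le2\Lambda p_j$;*

*(c) $K'_{ij}\le22\Lambda Mp_ip_j$ for $i\ne j$;*

*(d) $\sum_jK_{ij}\le\Lambda p_i+2M\sum_{j\in O}|g_j|K'_{ij}$.*

**Proof.** Let $\tau=(T+1)/M\le1$ and $w=\sum_jp_jw_j$. Define
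$$\lambda=\nu+\sum_jp_j|g_j|w_j,\qquad \beta=\nu+3\tau w-\sum_jp_jg_ju_j,$$
$$\xi=2\sum_{j\in O}p_j|g_j|w_j,\qquad\mu=\beta+\xi .$$
Since $2|g_j|+1/M\le3\tau$ for $j\notin O$, we have $\mu\ge\lambda+w/M$ pointwise. Also $\mu_i\le11p_i$, and the total mass $m$ of $\mu$ satisfies $1\le m\le1+6\tau+4d$, so $m^M\le\Lambda$. Set
$$K_{ij}=p_j\Phi_i(\lambda;w_j),\qquad K'_{ij}=p_j\Phi_i(\mu;w_j).$$

(a) Let $\nu^s=\nu-s\sum_jp_jg_ju_j$ for $s\in[0,1]$. The signed measure $\nu^1$ is balanced at $t$, so $\varphi_i(\nu^1)=p_i$ by Lemma 1. Pointwise, $|\nu^s|\le\lambda$ and $|u_j|=w_j$. Hence the derivative of $\varphi_i(\nu^s)$ is at most $M\sum_j|g_j|K_{ij}$ in absolute value.

(b) The sum equals $2p_jm^k$.

(c) By Lemma 1 i), action $i$ can be selected only if it occurs in one of the first $k$ arguments. So $K'_{ij}\le2p_jk\mu_im^{k-1}$.

(d) By the binomial expansion and monotonicity,
$$\sum_jK_{ij}=M\Phi_i(\lambda;w/M)\le\varphi_i(\lambda+w/M)\le\varphi_i(\mu).$$
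The signed measure $\beta$ is balanced at $(t+3\tau)/(1+6\tau)$. Hence $\varphi_i(\beta)=p_i(1+6\tau)^M\le\Lambda p_i$. For $s\in[0,1]$ we have $-\mu\le-\lambda\le\beta+s\xi\le\mu$. Integrating along this segment gives
$$\varphi_i(\mu)-\varphi_i(\beta)\le M\Phi_i(\mu;\xi)=2M\sum_{j\in O}|g_j|K'_{ij}.\qquad■$$

Apply (a), then the Cauchy–Schwarz inequality with weights $K_{ij}$, then (b) and (d). For any set $I$ of actions this yields
$$\sum_{i\in I}|g_i||\varphi_i-p_i|\le M\sqrt{2\Lambda W}\,\Bigl(\Lambda W+2M\sum_{j\in O}|g_j|\sum_{i\in I}g_i^2K'_{ij}\Bigr)^{1/2}.\tag{8}$$

**Lemma 4** *Let $\chi=M\sum_{j\in O}p_j|g_j|$ if there are at least two outliers, and $\chi=0$ otherwise. Then*
$$EIP_F\lesssim\Lambda^2W\bigl(M^{4/3}+M^{3/2}\sqrt\chi\bigr).$$

**Proof.** Let $\gamma=M^{-1/3}$ and $I=\{i:|g_i|\le\gamma\}$. Then $\sum_{i\notin I}p_i|g_i|\le W/\gamma$. Use (a), with (b) for diagonal terms and (c) for the others. Since $Md\le\Lambda$,
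$$\sum_{i\notin I}|g_i||\varphi_i-p_i|\lesssim M\Lambda\,(W+MdW/\gamma)\lesssim\Lambda^2M^{4/3}W .$$

For $j\in O$, split $\sum_{i\in I}g_i^2K'_{ij}$ into two parts. Terms with $|g_i|\le|g_j|$ have $g_i^2\le\gamma|g_j|$, so by (b) they total at most $2\Lambda\gamma p_j|g_j|$. By (c), terms with $|g_i|>|g_j|$ total at most $22\Lambda Mp_jW$, and they occur only if there is a second outlier.

The parenthesis in (8) is therefore $\lesssim\Lambda W(M\gamma+M\chi)$. So $I$ contributes $\lesssim\Lambda W(M^{4/3}+M^{3/2}\sqrt\chi)$. ■

**Proof of the upper bound.** Relabel the actions so that $\pi_1$ is a mean closest to $\bar\pi$, and take $t=\pi_1$. Then $g_1=0$ and $V\le W\le2V$. Write $\ell=\ell_{n-2}$. It suffices to prove
$$EIP_F\lesssim M^{3/2}W/\sqrt\ell.\tag{9}$$

Suppose first that $n=2$, so that $\ell=M$. If $Md\le1$, then (a) and (b) with $T=0$ give $EIP_F\le Mg_2^2K_{22}\lesssim MW$. If $Md>1$, then $EIP_F\le|g_2|\le Md|g_2|=MW$.

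Now let $n\ge3$. By Cauchy–Schwarz and Lemma 1 i),
$$EIP_F=\sum_i\varphi_i(\pi_i-\bar\pi)\le\sqrt{MV}\le M^{3/2}W/\sigma .$$
We may therefore assume $\sigma^2\le\ell$. Put $c=1/104$ and consider the $n-2$ disjoint intervals
$$(0,c\ell_{n-2}],\qquad(c\ell_{v+1},c\ell_v]\quad(1\le v\le n-3).$$
Call an interval *empty* if it contains none of the numbers $M|g_j|$.

*Case 1: $(0,c\ell]$ is empty.* Then $Md\le M^2W/(c\ell)\le1/c$, so $\Lambda\lesssim1$ for $T=0$. By Cauchy–Schwarz, (b) and (c),
$$\sum_i|g_i|K_{ij}\le|g_j|K_{jj}+\Bigl(\sum_{i\ne j}K_{ij}\sum_{i\ne j}g_i^2K_{ij}\Bigr)^{1/2}\lesssim p_j\bigl(|g_j|+\sqrt{MW}\bigr).$$
Since $\sqrt{MW}\le\sqrt{\ell/M}$, part (a) gives
$$EIP_F\lesssim MW+Md\sqrt{MW}\lesssim MW+M^{3/2}W/\sqrt\ell .$$
This implies (9), because $\ell\le M$.

In the other cases we take $T=c\ell_{v+1}$ for some $0\le v\le n-3$. Since $Md\le\sqrt\ell\le\sqrt{\ell_{v+1}}$,
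$$\Lambda^2\lesssim\exp\bigl(12c\ell_{v+1}+8\sqrt{\ell_{v+1}}\bigr)\lesssim\exp(13c\ell_{v+1})\lesssim\ell_v^{1/8}.$$
As $\ell\le1+\ln M$, it follows that $\Lambda^2M^{4/3}\lesssim M^{35/24}\lesssim M^{3/2}/\sqrt\ell$. By Lemma 4, it remains to choose $v$ so that $\Lambda^2\sqrt\chi\lesssim1/\sqrt\ell$.

*Case 2: $(c\ell_{v+1},c\ell_v]$ is empty for some $1\le v\le n-3$.* Take this $v$. Every outlier has $M|g_j|>c\ell_v$, so $\chi\le\sigma^2/(c\ell_v)\lesssim\ell/\ell_v$. Using $\ell\le1+\ln\ell_v$,
$$\Lambda^2\sqrt\chi\lesssim\ell_v^{-3/8}\sqrt\ell\lesssim1/\sqrt\ell .$$

*Case 3: no interval is empty.* Then at least $n-2$ of the $n-1$ numbers $M|g_2|,\dots,M|g_n|$ are at most $c\ell_1$. Take $v=0$. There is at most one outlier, so $\chi=0$. ■

## B The Proof of Theorem 2

We keep the notation of Appendix A.

**Lemma 5** *For any environment and level $t$,*
$$\sum_{i:\,g_i\le1/M}g_i(\varphi_i-p_i)\lesssim MW .$$

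**Proof.** A term with $g_i<-1/M$ is at most $p_i|g_i|\le Mp_ig_i^2$. It remains to treat $I=\{i:|g_i|\le1/M\}$. If $\sigma\ge1$, these terms total at most $2/M\le2MW$.

If $\sigma<1$, take $T=1$, so that $\Lambda\lesssim1$. By (b), the parenthesis in (8) is at most
$$\Lambda W+4\Lambda\sum_{j\in O}p_j|g_j|/M\le5\Lambda W .$$
The claim follows from (8). ■

**Proof of Theorem 2.** Assume $V>0$ and take $t=\bar\pi$, so that $W=V$. Put
$$\kappa=MV/t,\qquad J=\{i:\max\{\kappa,1/M\}<g_i\le t\}.$$
Consider the actions outside $J$. Those with $g_i\le1/M$ are covered by Lemma 5. Of the rest, those with $g_i\le\kappa$ contribute at most $\kappa$ in total. Those with $g_i>t$ contribute at most $\sum Mp_ig_i\le MW/t$. Hence
$$\sum_{i\notin J}g_i(\varphi_i-p_i)\lesssim\kappa.\tag{10}$$

For the actions in $J$ we pass to a nearby environment in which they are bad. Let $a_i=2p_ig_i/t$ for $i\in J$, and $a=\sum_{i\in J}a_i$. Then $a\le2V/(t\kappa)=2/M$. Define
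$$\nu'=\frac{\nu+\sum_{i\in J}a_i\delta_{(i,0)}}{1+a},$$
and mark its quantities with primes, keeping the level $t$. Outside $J$ the means are unchanged. For $i\in J$,
$$g_i'=-\frac{g_i}{1+2g_i/t}\in[-g_i,-g_i/3],\qquad p_i'|g_i'|\le p_ig_i\le Mp_ig_i^2 .$$
Thus $W'\le V$, and the proof of (10) applies to $\nu'$ as well. Since $EIP_F\ge0$ at $\nu'$,
$$\sum_{i\in J}|g_i'|\varphi_i'\le\sum_{i\in J}p_i'|g_i'|+\sum_{i\notin J}g_i(\varphi_i'-p_i')\lesssim\kappa .$$
Finally, $\nu\le(1+a)\nu'$ implies $\varphi_i\le e^2\varphi_i'$. So $\sum_{i\in J}g_i\varphi_i\lesssim\kappa$, and with (10) we obtain $EIP_F\lesssim\kappa$. ■

## C The Proof of Theorem 3 ii)

We may assume $k\ge3$. For $\zeta\in\{-1,1\}^n$ and small $s>0$, define an environment $\nu_{\zeta,s}$ with equal shares. Action $i$ pays $(1+\zeta_i)/2$ with probability $s$, and $1/2$ otherwise. Thus $\pi_i=1/2+s\zeta_i/2$. Let $\nu_0$ be the environment with $s=0$. In what follows $k$ and $n$ are fixed, $s\to0$, and $\zeta$ is uniformly distributed.

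*A fixed rule gains little on average.* Let $F$ be improving. The measure $\nu_{\zeta,s}-\frac{s}{2n}\sum_j\zeta_ju_j$ is balanced at $1/2$. By Lemma 1,
$$EIP_F(\nu_{\zeta,s})=\frac{Ms^2}{4n}\sum_{i,j}\zeta_i\zeta_j\Phi_i(\nu_0;u_j)+O(s^3).$$
Lemma 1 also gives $\varphi_i(\nu_0+zw_i)=(1/n+2z)(1+2z)^k$. Differentiating at $z=0$ shows that
$$M\Phi_i(\nu_0;u_i)\le M\Phi_i(\nu_0;w_i)=2(1+k/n).$$
Averaging over $\zeta$ removes the terms with $i\neq j$, so
$$E_\zeta\,EIP_F(\nu_{\zeta,s})\le\tfrac12(1+k/n)s^2+O(s^3).\tag{11}$$

*A rule adapted to $\zeta$ gains more.* Divide the actions into a plus class and a minus class according to $\zeta$. The rule $G_\zeta$ sets aside the first sampled individual and forms $h=\lfloor(k-1)/2\rfloor$ disjoint pairs from the others.

Call a pair *decisive* if its members differ in both class and payoff. If the first decisive pair has payoffs $x^+$ and $x^-$ in the two classes, let $Q=(1+x^+-x^-)/2$. If no pair is decisive, let $Q=1/2$.

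If the individual and the one set aside are in the same class, she keeps her action. Otherwise she chooses between their two actions, taking the one in the plus class with probability $Q$.

In any environment, let $q$ be the share of the plus class and put $\rho=2q(1-q)$. The rule gains zero if $\rho=0$. Otherwise let $\pi^\pm$ be the mean payoffs of the two classes, and let $\eta$ be the probability that a pair is decisive. Pairs with equal payoffs contribute nothing to $E[x^+-x^-]$, so independence gives
$$EIP_{G_\zeta}=\rho\,(\pi^+-\pi^-)\bigl(E[Q]-\tfrac12\bigr)=\tfrac12\rho^2(\pi^+-\pi^-)^2\sum_{l=0}^{h-1}(1-\eta)^l .$$
Thus $G_\zeta$ is improving.

At $\nu_{\zeta,s}$ we have $\pi^+-\pi^-=s$ whenever $\rho>0$, and $\eta=O(s)$. Moreover $E_\zeta\rho=(1-1/n)/2\ge1/4$. Hence
$$E_\zeta\,EIP_{G_\zeta}(\nu_{\zeta,s})\ge hs^2/32-O(s^3).$$
If $F$ is $\theta$-dominant, compare this with (11) and let $s\to0$. Since $h\ge k/4$,
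$$\theta\ge\frac{h}{16(1+k/n)}\ge\frac{\min\{k,n\}}{128}.\qquad■$$
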